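\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Diag}{Diag}

\title{Exponential smoothed complexity of the majorized PAM method with subspace correction for matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the iteration complexity of the majorized proximal alternating minimization (PAM) method with subspace correction, which contains softImpute-ALS, on nuclear-norm regularized matrix completion. The problem is convex, and the proximal gradient method solves it at the rate $O(1/k)$. We show that the subspace corrected method has no polynomial guarantee, even in the smoothed sense. For $n\times n$ matrices and full operating rank, we construct an instance with polynomially bounded data on which it needs $2^{\Omega(n)}$ iterations to reach a fixed absolute accuracy. A lower bound of $2^{\Omega(n/\log n)}$ survives every perturbation of the observations whose spectral norm is at most one percent of the regularization parameter. For each smaller operating rank $r$, an equally robust bound of $2^{r^{\Omega(1)}}$ holds with high probability over the standard random start. The factorized problems involved have no spurious second-order stationary points.
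\end{abstract}

\noindent\textbf{Keywords:} Matrix completion, softImpute-ALS, subspace correction, smoothed analysis, lower complexity bounds

\noindent\textbf{MSC Classification:} 90C26, 90C60, 15A83

\section{Introduction}

Suppose that a real $n\times n$ matrix $Y$ is observed on an index set $\Omega$, and let $\PO$ set the entries outside $\Omega$ to zero. We study the matrix completion problem
\begin{equation}\label{prob}
 \min_{X\in\R^{n\times n}}\Psi(X):=\tfrac12\|\PO(X-Y)\|_F^2+\nu\|X\|_*,
\end{equation}
where $\nu>0$, together with its factorization model of operating rank $r\le n$,
\begin{equation}\label{fprob}
 \min_{U,V\in\R^{n\times r}}\tfrac12\|\PO(UV^\top-Y)\|_F^2+\tfrac{\nu}{2}\big(\|U\|_F^2+\|V\|_F^2\big).
\end{equation}
The proximal gradient method for \eqref{prob} is known as softImpute \cite{MHT}. Started at zero, it has optimality gap at most $\|X^*\|_F^2/(2k)$ after $k$ iterations, for any minimizer $X^*$ \cite[Theorem 3.1]{BT}. Its iteration count is thus polynomial in $\|Y\|_F$, $1/\nu$ and the inverse accuracy, but each iteration thresholds the singular values of an $n\times n$ matrix.

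A popular alternative is softImpute-ALS \cite{HMLZ}. It alternates between the factors in \eqref{fprob} and corrects them after each update by a thin SVD, so that every subproblem is an explicit ridge regression. We ask whether this cheaper method inherits any polynomial bound when $r$ is large enough.

\subsection{Related work}

Hastie et al.\ \cite{HMLZ} proved an $O(1/k)$ bound on a stationarity measure for softImpute-ALS without the correction step. They noted that a fixed point need not solve \eqref{prob}, and gave a test to be applied afterwards. Panagoda, Berry and Antil \cite{PBA} proved linear convergence for fully observed matrices. Tao, Qian and Pan \cite{TQP22,TQP24} added proximal terms and column sparsity penalties, aiming at an efficient alternating method that uses only the Lipschitz constant of the gradient of the loss. They proved subsequence convergence for the resulting PAM method, and full convergence under the Kurdyka--{\L}ojasiewicz property and further conditions \cite{TQP24}. None of these results bounds the time needed to approach the optimal value of \eqref{prob} when entries are missing.

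The landscape of \eqref{fprob} is better understood. Rank-deficient local minimizers solve \eqref{prob} (see, e.g., \cite{HV}), and sharp conditions excluding spurious second-order stationary points are given in \cite{OPY,MZ}. Such results do not control the time spent near saddle points. The work closest to ours is that of Du et al.\ \cite{Du}, who designed a nonconvex function on which gradient descent visits a chain of saddle points with geometrically increasing escape times. We borrow this picture, as well as the tridiagonal quadratic of Nesterov's lower bounds \cite[Section 2.1]{Nes}. Here, however, the objective cannot be designed: we control only the data of a completion problem, and only up to a perturbation.

The method is also a form of reweighted least squares without smoothing. It is known that such iterations cannot revive a component that has become exactly zero \cite{FBN,SV}, whereas variants with smoothing have global rates under recovery assumptions \cite{KMS}. Likewise, degenerate data can make the rank of softImpute-ALS collapse at the first step. A single bad instance would therefore say little. The more meaningful test is smoothed complexity, in which the data are perturbed. It is polynomial for the shadow-vertex simplex method \cite{ST} and for $k$-means \cite{AMR}, although both are exponential in the worst case.

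\subsection{Main contribution}

We prove that the smoothed complexity of the PAM method with subspace correction, and of softImpute-ALS in particular, is exponential (Theorem \ref{main}). For $r=n$ we construct polynomially bounded data, with only diagonal entries missing, for which the optimality gap stays above $\nu^2/2\ge1/2$ during $2^{cn/\log n}$ iterations. At almost all of these iterations, about half of the missing entries are imputed with relative error close to one. This holds simultaneously for all perturbations of spectral norm at most $\nu/100$ and all proximal parameters in $[0,\nu]$. Thus the noise may have the same order as $\nu$, as it does in statistical applications. For smaller perturbations and proximal parameters the bound becomes $2^{cn}$. For $r<n$ we obtain $2^{r^c}$, although the solutions have rank far below $r$.

The proof has two ingredients. The first is a construction that makes the missing entries feel a prescribed convex quadratic, through the curvature of the nuclear norm. We use it to ensure that, at every nearly stationary point in a suitable level set, at most one negligible singular direction can grow while all the others shrink. The second is Horn's inequality for products of singular values. It shows that raising the numerical rank by $O(\log n)$ at least triples the elapsed time. This argument does not follow the small singular vectors from one step to the next, which is why it tolerates perturbations.

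\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\mathbb{O}^{n\times r}$ for the $n\times r$ matrices with orthonormal columns. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral (or Euclidean), Frobenius and nuclear norms, and $\|z\|_Q^2=z^\top Qz$. Singular values are in nonincreasing order, with $\sigma_i=0$ for $i>n$, and $\pi_m(X)=\prod_{i\le m}\sigma_i(X)$. If $X=\sum_i\sigma_iu_iv_i^\top$ is an SVD, then $|X|=(X^\top X)^{1/2}$ and $\sgn X=\sum_{\sigma_i>0}u_iv_i^\top$. The dilation of $X$ is $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. We take $Y=\PO Y$, let $\Psi^*=\min\Psi$, and define the residual and the filled-in matrix by
\[
 G(X):=\PO(Y-X),\qquad Z(X):=X+G(X).
\]
Dividing $X$ and $Y$ by $\nu$ divides $\Psi$ by $\nu^2$ and makes the weight of the nuclear norm equal to one. From now on we use these normalized units, except in Algorithm \ref{alg}, Remark \ref{rem-alg}(a), Theorem \ref{main} and Remark \ref{rem-main}(a).

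\section{Preliminaries}

We use the inequalities of Weyl and Horn \cite[Theorems 3.3.16 and 3.3.4]{HJ}: for $i\ge1$ and $j\ge0$,
\begin{equation}\label{WH}
 \sigma_{i+j}(M+N)\le\sigma_i(M)+\sigma_{j+1}(N),\qquad \pi_m(MN)\le\pi_m(M)\pi_m(N).
\end{equation}
If $M,N$ are symmetric and $g:\R\to\R$ is $1$-Lipschitz, then comparing entries in the eigenbases of $M$ and $N$ gives
\begin{equation}\label{lip}
 \|g(M)-g(N)\|_F\le\|M-N\|_F.
\end{equation}

\subsection{Perturbation of leading singular subspaces}

The following lemma is standard first-order perturbation theory \cite[Chapter II]{Kato}, with an explicit remainder.

\begin{lemma}\label{pert}
Let $\Sigma$ be a symmetric $q\times q$ matrix with eigenvalues in $[1/L,L]$, and let $J=[I_q\ \ 0]^\top\in\mathbb{O}^{n\times q}$. Let $E\in\R^{n\times n}$ have blocks $E_{ij}$, with $E_{11}$ of order $q$, and suppose $\|E\|\le1/(4L)$. Let $\wh U,\wh V$ hold the $q$ leading pairs of singular vectors of $J\Sigma J^\top+E$, and let $S$ solve $\Sigma S+S\Sigma=E_{11}-E_{11}^\top$. Then each of
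\[
 \wh U\wh U^\top-JJ^\top,\qquad \wh V\wh V^\top-JJ^\top,\qquad \wh U\wh V^\top-J(I+S)J^\top
\]
has norm at most $L(\|E_{12}\|+\|E_{21}\|)+16L^4\|E\|^2$.
\end{lemma}
\begin{proof}
The matrices $\frac12\wh U\wh U^\top$, $\frac12\wh V\wh V^\top$ and $\frac12\wh U\wh V^\top$ are blocks of the projector onto the $q$ leading eigenvectors of the dilation. Write this projector as the integral of the resolvent over the circle with diameter $[\frac1{2L},L+\frac1{2L}]$. There the unperturbed resolvent has norm at most $2L$, so the terms of order at least two in the Neumann series contribute at most $8L^4\|E\|^2$. In an eigenbasis of $\Sigma$, the first-order terms of $\wh U\wh U^\top$, $\wh V\wh V^\top$ and $\wh U\wh V^\top$ are found to be
\[
 \begin{pmatrix}0&\Sigma^{-1}E_{21}^\top\\E_{21}\Sigma^{-1}&0\end{pmatrix},\quad
 \begin{pmatrix}0&\Sigma^{-1}E_{12}\\E_{12}^\top\Sigma^{-1}&0\end{pmatrix},\quad
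 \begin{pmatrix}S&\Sigma^{-1}E_{12}\\E_{21}\Sigma^{-1}&0\end{pmatrix}.\qedhere
\]
\end{proof}

\subsection{Nearly stationary points}

\begin{definition}
Let $h(t)=t/(t+2)$. A matrix $X$ is called $\rho$-stationary if
\[
 \|(G(X)-\sgn X)\,h(|X|)\|\le\rho\quad\text{and}\quad\|h(|X^\top|)\,(G(X)-\sgn X)\|\le\rho.
\]
\end{definition}

\begin{lemma}\label{stat}
{\rm(i)} Every minimizer of $\Psi$ is $0$-stationary, and $\|G(X)\|\le1+\sqrt{2(\Psi(X)-\Psi^*)}$ for every $X$.

{\rm(ii)} Let $X$ be $\rho$-stationary, and let $U_1,V_1$ hold pairs of singular vectors of $X$ whose singular values are at least $t>0$. Then
\[
 \big\|G(X)-U_1V_1^\top-(I-U_1U_1^\top)G(X)(I-V_1V_1^\top)\big\|\le2\rho/h(t).
\]
\end{lemma}
\begin{proof}
(i) A minimizer satisfies $G(X^*)\in\partial\|X^*\|_*$. Hence $\|G(X^*)\|\le1$, and $G(X^*)-\sgn X^*$ is annihilated by the singular vectors of $X^*$ with positive singular values, on both sides. The subgradient inequality gives $\Psi(X)-\Psi^*\ge\frac12\|G(X)-G(X^*)\|_F^2$.

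(ii) With $G=G(X)$, the matrix in question is $(GV_1-U_1)V_1^\top+U_1(U_1^\top G-V_1^\top)(I-V_1V_1^\top)$. Each term has norm at most $\rho/h(t)$.
\end{proof}

\section{The majorized PAM with subspace correction}

We count the update of one factor as one step, and write $X^k=U^k(V^k)^\top$, $G^k=G(X^k)$ and $Z^k=Z(X^k)$.

\begin{algorithm}\label{alg}
Draw $V^0$ uniformly from $\mathbb{O}^{n\times r}$, and choose $U^0\in\R^{n\times r}$ with $\|U^0\|\le1$. For $k=0,1,2,\dots$, choose $\gamma_k\ge0$ and do the following.
\begin{enumerate}
\item If $k$ is even, set $X^{k+1}=U^+(V^k)^\top$, where
\[
 U^+=\mathop{\arg\min}_{U}\Big\{\tfrac12\|Z^k-U(V^k)^\top\|_F^2+\tfrac\nu2\|U\|_F^2+\tfrac{\gamma_k}2\|U-U^k\|_F^2\Big\}.
\]
If $k$ is odd, do the same with the roles of the two factors exchanged.
\item (Subspace correction) Find a thin SVD $X^{k+1}=\widetilde UD^2\widetilde V^\top$ with $\widetilde U,\widetilde V\in\mathbb{O}^{n\times r}$, and set $U^{k+1}=\widetilde UD$ and $V^{k+1}=\widetilde VD$.
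\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem-alg}
\textbf{(a)} With $U^0\in\mathbb{O}^{n\times r}$, this is \cite[Algorithm 1]{TQP24} for the completion loss, with $L_f=1$, the penalty $\theta(t)=t^2$ and $\nu=2\lambda+\mu$. With $U^0=0$ and $\gamma_k=0$ it is, after a transposition, softImpute-ALS \cite[Algorithm 3.1 and Remark 3 following it]{HMLZ}.

\textbf{(b)} Normalization divides $\gamma_k$ by $\nu$ and the factors by $\sqrt\nu$. The parameter $\nu$ then appears only in the start: $V^0(V^0)^\top=P/\nu$ for a uniformly random orthogonal projector $P$ of rank $r$, while $X^0=X^0P$ and $\|X^0\|\le1/\nu$.
\end{remark}

Assume that $\gamma_k\in[0,1]$. Let $W_k=V^k(V^k)^\top$ for even $k$ and $W_k=U^k(U^k)^\top$ for odd $k$, and put $H_k=W_k(W_k+(1+\gamma_k)I)^{-1}$. For even $k$, solving the subproblem gives
\begin{equation}\label{closed}
 X^{k+1}=(Z^kW_k+\gamma_kX^k)(W_k+(1+\gamma_k)I)^{-1}.
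\end{equation}
The objective of this subproblem is, up to a constant,
\[
 \Phi_k(U):=\tfrac12\|Z^k-U(V^k)^\top\|_F^2+\tfrac12\|U\|_F^2+\tfrac12\|V^k\|_F^2+\tfrac{\gamma_k}2\|U-U^k\|_F^2 .
\]
Since $\PO Z^k=Y$ and $\|UV^\top\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$, we have $\Psi(X^{k+1})\le\min\Phi_k$.

\begin{proposition}\label{basic}
For every $k\ge1$ the following assertions hold.
\begin{description}
\item[(i)] For even $k$, $X^{k+1}=(Z^k+\gamma_k\sgn X^k)H_k=X^k+(G^k-\sgn X^k)H_k$. For odd $k$, the same holds with $H_k$ multiplying from the left.
\item[(ii)] $\Psi(X^k)-\Psi(X^{k+1})\ge\frac12\|X^{k+1}-X^k\|_F^2$.
\item[(iii)] $X^k$ is $\rho_k$-stationary, where $\rho_k=(3+2\|G^k\|)\sqrt{2(\Psi(X^k)-\Psi(X^{k+2}))}$.
\item[(iv)] For $m\in[n]$, $\pi_m(X^{k+1})\le\Gamma_{m,k}\,\pi_m(X^k)$, where
\[
 \Gamma_{m,k}:=\prod_{i=1}^m\frac{\sigma_i(Z^k)+\gamma_k}{\sigma_i(X^k)+1+\gamma_k}.
\]
\end{description}
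\end{proposition}
\begin{proof}
By symmetry, let $k$ be even. The correction step gives $W_k=|X^k|$, so $X^k=(\sgn X^k)W_k$, and (i) follows from \eqref{closed}. It also gives $\Phi_k(U^k)=\Psi(X^k)$. Expanding the quadratic $\Phi_k$ about its minimizer then yields (ii). Part (iv) follows from (i) and \eqref{WH}.

For (iii), put $\Delta=\sqrt{2(\Psi(X^k)-\Psi(X^{k+2}))}$, which bounds the Frobenius norms of steps $k$ and $k+1$. As $h(t)\le t/(t+1+\gamma_k)$, part (i) bounds the first stationarity residual by $\Delta$. Next let $h_1(t)=t/(t+1+\gamma_{k+1})$ and $\mathcal R(X)=h_1(|X^\top|)(G(X)-\sgn X)$, so that $\mathcal R(X^{k+1})=X^{k+2}-X^{k+1}$. Apply \eqref{lip} to dilations, with the even and the odd extension of $h_1$. This shows that $h_1(|X^\top|)$ and $h_1(|X^\top|)\sgn X$ are Lipschitz in the Frobenius norm, with constants $\sqrt2$ and $1$. As $G$ is $1$-Lipschitz, $\|\mathcal R(X^k)\|_F\le\Delta+(\sqrt2\|G^k\|+2)\Delta$. Since $h\le h_1$, this bounds the second residual.
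\end{proof}

\section{A family of hard instances}\label{sec4}

Let $C_0$ be a large absolute constant, and set
\[
 (d,\nu)=\begin{cases}\big(\lfloor n/3\rfloor-1,\ d^{C_0}\big)&\text{if }r=n,\\[2pt]\big(\lfloor r^{1/(10C_0)}\rfloor,\ r^{2/5}\big)&\text{if }r<n,\end{cases}
 \qquad \eps=\frac1{30\nu}\sqrt{\frac rn}.
\]
In both cases $3d+2<r\le(2d)^{10C_0}$ and $\eps\le1/\nu\le d^{-C_0}$. Further, let
\[
 p=d+1,\qquad q=2p,\qquad F=d^3,\qquad\kappa=d^{-13},\qquad R=\kappa^{-4}.
\]
In Sections \ref{sec4} and \ref{sec5}, $O(t)$ denotes a scalar, vector or matrix of norm at most $d^{C}t$, where $C$ is an absolute constant that does not depend on $C_0$. Only finitely many such constants occur. We first fix $C_0$ sufficiently large in terms of them, and then take $r$, hence $d$, sufficiently large. In particular, each $O(\eps)$ term below is smaller than any of the fixed powers of $1/d$ with which it is compared.

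\subsection{The construction}

Let $T$ be the $d\times d$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Its eigenvalues lie in $[4/p^2,4]$, so those of $Q_1:=T(8I-T)^{-1}$ lie in $[1/(2p^2),1]$. Let $\phi_l=1-l/p$ for $l\in[d]$; then $T\phi=(1,0,\dots,0)^\top$. For $z=(z_0,\bar z)\in\R\times\R^d$, define a symmetric matrix $Q_0$ and a vector $z^\circ$ by
\[
 \|z\|_{Q_0}^2=\kappa^2z_0^2+\|\bar z-\kappa z_0\phi\|_{Q_1}^2,\qquad z^\circ=(F/\kappa,\,F\phi).
\]
The coordinates of $\bar z$ will form a chain, and $\kappa z_0$ will be a slowly moving boundary value. Directly from the definition,
\begin{equation}\label{Q0}
 Q_0\preceq2I,\qquad\|z\|\le2\kappa^{-1}\|z\|_{Q_0},\qquad\|z^\circ\|_{Q_0}=F.
\end{equation}
Let $\alpha=1/(4p)$, let $P_1$ be the $p\times p$ matrix with all entries $1/p$, and put
\[
 A=\alpha P_1+R(I-P_1),\qquad B=(pQ_0)^{-1}-\alpha I.
\]
The eigenvalues of $A$ and $B$ lie in $[\alpha,R]$. For $t\in\R^p$, the solution of $AS+SB=\Diag(t)$ is
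\[
 S(t)=P_1\Diag(t)(\alpha I+B)^{-1}+(I-P_1)\Diag(t)(RI+B)^{-1}.
\]
Its diagonal is $Qt$, where $Q:=Q_0+(I-P_1)\circ(RI+B)^{-1}$ and $\circ$ is the entrywise product. By the Schur product theorem,
\begin{equation}\label{QQ}
 Q_0\preceq Q\preceq Q_0+R^{-1}I.
\end{equation}

Name the first $3d+2$ coordinate vectors of $\R^n$ as $e_0,\dots,e_d,\,e_0',\dots,e_d',\,w_1,\dots,w_d$. Let $J\in\mathbb{O}^{n\times q}$ hold the first $q$ of them, and let $\Pi=I-JJ^\top$. Define two orthonormal systems by $a_0=e_0$, $b_0=e_0'$ and
\[
 a_l=\sqrt{1-\eps^2}\,e_l+\eps w_l,\qquad b_l=\sqrt{1-\eps^2}\,e_l'+\eps w_l\qquad(l\in[d]).
\]
We declare the numbers $a_l^\top Xb_l$, $0\le l\le d$, to be the missing entries of $X$. That is,
\[
 \PO X=X-\sum_{l=0}^d(a_l^\top Xb_l)\,a_lb_l^\top .
\]
This is ordinary matrix completion written in convenient bases. Indeed, complete the two systems to orthogonal matrices $O_1$ and $O_2$. The missing numbers are then the first $p$ diagonal entries of $O_1^\top XO_2$, and this change of variables preserves the norms, Algorithm \ref{alg} and the law of $V^0$.

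The data are
\[
 Y=\overline Y+\Xi,\qquad \overline Y=J\begin{pmatrix}\eps^{-4}A&0\\\eps^{-2}\Diag(z^\circ)&\eps^{-4}B\end{pmatrix}J^\top .
\]
Note that $a_l^\top\overline Yb_l=0$. The perturbation $\Xi=\PO\Xi$ is arbitrary subject to $\|\Xi\|\le\xi$, where $\xi\in[1/d,1/100]$. We put $\delta=2\xi$. With the scaled missing entries $z_l(X)=\eps^2a_l^\top Xb_l$, we have
\[
 Z(X)=\mathcal Z(z(X)),\qquad\text{where}\quad\mathcal Z(z):=Y+\eps^{-2}\sum_{l=0}^dz_la_lb_l^\top.
\]
For every $z$,
\begin{equation}\label{lowrank}
 {\rm rank}(\mathcal Z(z)-\Xi)\le3d+2\le4d,\qquad \Pi\mathcal Z(z)\Pi=\sum_{l=1}^dz_lw_lw_l^\top+\Pi\Xi\Pi.
\end{equation}

The usual rank deficiency argument (cf.\ \cite{HV}) shows that these instances have a benign landscape.

\begin{proposition}\label{benign}
If $(U,V)$ is a second-order stationary point of \eqref{fprob} for these data, then $X=UV^\top$ minimizes $\Psi$ and has rank at most $3d+2$.
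\end{proposition}
\begin{proof}
With $G=G(X)$, stationarity gives $GV=U$ and $G^\top U=V$. Hence $U^\top U=V^\top V$, $X$ is $0$-stationary, and $Z(X)$ has at least ${\rm rank}(X)$ singular values above one. By \eqref{lowrank}, ${\rm rank}(X)\le3d+2<r$, so $U$ and $V$ have a common unit null vector $c$. For unit vectors $u,v$, the second derivative in the direction $(uc^\top,vc^\top)$ is $2-2u^\top Gv$. Thus $\|G\|\le1$, and $G\in\partial\|X\|_*$.
\end{proof}

\subsection{Expansions and a level set}

We call the sum $\wh U\wh\Lambda\wh V^\top$ of the $q$ leading terms of the SVD of a matrix $M$ its head, and the remainder $M^{\rm t}$ its tail.

\begin{lemma}\label{expand}
Suppose $\|z\|\le d^{17}$ and $\|M-\mathcal Z(z)\|\le2/\eps$. Then
\begin{description}
\item[(i)] $M=O(\eps^{-4})$, $\sigma_q(M)\ge\alpha\eps^{-4}/2$ and $\sigma_{q+1}(M)=O(\eps^{-1})$;
\item[(ii)] $\wh U\wh U^\top=JJ^\top+O(\eps^3)$ and $\wh V\wh V^\top=JJ^\top+O(\eps^3)$;
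\item[(iii)] $a_l^\top\wh U\wh V^\top b_l=\eps^2[Q(z-z^\circ)]_l+O(\eps^3)$ for $0\le l\le d$;
\item[(iv)] $M^{\rm t}=\Pi M\Pi+O(\eps^2)$.
\end{description}
\end{lemma}
\begin{proof}
Write $\eps^4M=J\Sigma J^\top+E$ with $\Sigma={\rm BlkDiag}(A,B)$. Then $E_{12},E_{21},E_{22}=O(\eps^3)$ and
\[
 E_{11}=\eps^2\begin{pmatrix}0&\Diag(z)\\\Diag(z^\circ)&0\end{pmatrix}+O(\eps^3).
\]
Weyl's inequality gives (i). Lemma \ref{pert} gives (ii) and (iii), because the upper right block of its matrix $S$ is $\eps^2S(z-z^\circ)+O(\eps^3)$. Finally, (i) and (ii) give $M^{\rm t}=\Pi M^{\rm t}\Pi+O(\eps^2)$ and $\Pi\wh U\wh\Lambda\wh V^\top\Pi=O(\eps^3\eps^{-4}\eps^3)$, which proves (iv).
\end{proof}

Define
\[
 \varphi(z)=\sum_{i\le q}\sigma_i(\mathcal Z(z)),\qquad\psi^\circ=\varphi(z^\circ)+\tfrac12\|\Xi\|_F^2,\qquad\mathcal L=\{X:\Psi(X)\le\psi^\circ+F^2\}.
\]
The function $\varphi$ is convex. By \eqref{Q0} and \eqref{QQ}, the ellipsoid $\|z-z^\circ\|_Q\le2F$ lies in the ball $\|z\|\le d^{17}$. There $\sigma_q>\sigma_{q+1}$, so $\varphi$ is differentiable, with partial derivatives $\eps^{-2}a_l^\top\wh U\wh V^\top b_l$. Integrating Lemma \ref{expand}(iii) yields
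\begin{equation}\label{phi}
 \varphi(z)=\varphi(z^\circ)+\tfrac12\|z-z^\circ\|_Q^2+O(\eps)\qquad\text{if }\|z-z^\circ\|_Q\le2F.
\end{equation}

\begin{lemma}\label{level}
We have $\Psi^*\ge\psi^\circ-3d$. Every $X\in\mathcal L$ satisfies
\[
 \|z(X)-z^\circ\|_Q\le2F,\qquad\Psi(X)-\Psi^*\le2F^2,\qquad\|G(X)\|\le3F.
\]
\end{lemma}
\begin{proof}
Let $Z=Z(X)$, so that $\Psi(X)=\frac12\|Z-X\|_F^2+\|X\|_*$. Minimizing the right side with $Z$ fixed, by singular value thresholding, gives $\Psi(X)\ge\sum_i{\rm hub}(\sigma_i(Z))$. Here ${\rm hub}(t)$ equals $t^2/2$ on $[0,1]$ and $t-\frac12$ beyond. Use ${\rm hub}(t)\ge t-\frac12$ for $i\le q$. For $i>q$, use $\sigma_i(Z)\ge\sigma_{i+4d}(\Xi)$, which follows from \eqref{lowrank}. This gives
\[
 \Psi(X)\ge\varphi(z(X))+\tfrac12\|\Xi\|_F^2-2d.
\]
By \eqref{phi} and convexity, $\varphi-\varphi(z^\circ)$ is at least $-1$ in the ellipsoid and at least $2F^2-1$ outside it. All claims follow, the last one by Lemma \ref{stat}(i).
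\end{proof}

\section{Complexity analysis of Algorithm \ref{alg}}\label{sec5}

We first show that the iterates enter $\mathcal L$ while $z^k:=z(X^k)$ is still small. We then describe the nearly stationary points in $\mathcal L$, and finally count iterations.

\subsection{The initial steps}

\begin{lemma}\label{entry}
Let $k$ be odd, $\|z^k\|_\infty\le\frac12$ and $\|(I-H_k)Z^k\|\le1/\eps$. Then $\|z^{k+2}-z^k\|_\infty\le7\eps$ and
\[
 \Psi(X^{k+2})\le\psi^\circ+\tfrac34F^2+2\tr H_k.
\]
\end{lemma}
\begin{proof}
Write $H=H_k$, $Z=Z^k$, $Z'=Z^{k+1}$ and $X=X^{k+1}=H(Z+\gamma_k\sgn X^k)$. Then $\|X-Z\|\le2/\eps$, and $Z'-Z=\sum_l\tau_la_lb_l^\top$ with $\tau_l=a_l^\top(X-Z)b_l$. Hence $\|G^{k+1}\|\le4/\eps$, and $\|X^{k+2}-X\|\le5/\eps$ by Proposition \ref{basic}(i). This proves the first claim.

Lemma \ref{expand} applies to $Z$ and to $X$. With \eqref{lowrank}, it gives $\|Z^{\rm t}\|\le1$. Since $X-H(Z^{\rm t}+\gamma_k\sgn X^k)$ has rank at most $q$, we have $\sigma_{q+i}(X)\le2\sigma_i(H)$. Therefore
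\[
 \|X^{\rm t}\|\le2,\qquad\|X^{\rm t}\|_*\le2\tr H.
\]
Let $\wh U\wh\Lambda\wh V^\top$ be the head of $X$, let $\wh\Pi=I-\wh V\wh V^\top$, and let $U_Z$ hold the $q$ leading left singular vectors of $Z$. Then $\|(I-H)U_Z\|\le\eps^{-1}/\sigma_q(Z)\le\frac12$. The identity
\[
 Z\wh\Pi=X^{\rm t}-\gamma_kH(\sgn X^k)\wh\Pi+(I-H)Z^{\rm t}\wh\Pi+(I-H)U_ZU_Z^\top Z\wh\Pi
\]
thus gives $\|Z\wh\Pi\|\le8$. Moreover $\|\wh\Pi[b_0\cdots b_d]\|\le2\eps$ by Lemma \ref{expand}(ii), so $\|Z'\wh\Pi\|\le12$. Since $(Z'-\Xi)\wh\Pi$ has rank at most $4d$, Weyl's inequality gives
\[
 \|Z'\wh\Pi\|_F^2\le\|\Xi\|_F^2+576d.
\]

The first $q$ columns of $U^{k+1}$ and $V^{k+1}$ may be taken as $\wh U\wh\Lambda^{1/2}$ and $\wh V\wh\Lambda^{1/2}$. Consider the trial point
\[
 U=[Z'\wh V\wh\Lambda^{-1/2}\ \ 0]=[\wh U\wh\Lambda^{1/2}+N\ \ 0],\qquad N=G^{k+1}\wh V\wh\Lambda^{-1/2}=O(\eps).
\]
It satisfies
\[
 \Psi(X^{k+2})\le\Phi_{k+1}(U)=\tfrac12\|Z'\wh\Pi\|_F^2+\tr(\wh U^\top Z'\wh V)+\tfrac{1+\gamma_{k+1}}2\big(\|N\|_F^2+\|X^{\rm t}\|_*\big).
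\]
The trace is at most $\varphi(z^{k+1})$. Also $\|z^{k+1}-z^\circ\|_Q\le F+d$ by \eqref{Q0} and \eqref{QQ}. By \eqref{phi}, the right side is at most $\psi^\circ+\frac12(F+d)^2+288d+1+2\tr H$, which proves the second claim.
\end{proof}

Let $J_1$ hold the first $3d+2$ coordinate vectors. Put $\chi=0$ if $r=n$ and $\chi=d^2\sqrt r/n$ otherwise, and define the event
\[
 \mathcal E=\big\{\|J_1^\top(P-\tfrac rnI)J_1\|\le\chi\big\}.
\]
It always occurs if $r=n$. In general $P$ has mean $\frac rnI$, and each of its entries has variance at most $2r/n^2$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-32/d^2\ge1-1/d$.

\begin{proposition}\label{start}
On $\mathcal E$, there is an index $1\le k_0\le d+2$ with $X^{k_0}\in\mathcal L$ and $\|z^{k_0}\|_\infty\le1$.
\end{proposition}
\begin{proof}
We apply Lemma \ref{entry} twice. By \eqref{closed} and Remark \ref{rem-alg}(b),
\[
 X^1=\omega(\overline Y+D_0)P,\qquad\omega=\frac1{1+(1+\gamma_0)\nu}\in\Big[\frac1{3\nu},\frac1\nu\Big],
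\]
where $D_0=\Xi+X^0-\PO X^0+\gamma_0\nu X^0$ has norm at most $2$. Since $a_l^\top\overline YPb_l=a_l^\top\overline Y(P-\frac rnI)b_l$, we get $|z_l^1|\le O(\eps^{-2}\chi/\nu)+2\eps^2$. If $r<n$, then $\eps^{-2}\chi/\nu=900d^2r^{-1/10}\le900d^{2-C_0}$. In either case $\|z^1\|_\infty\le\frac14$.

For odd $k$ we have $\|(I-H_k)X^k\|\le1+\gamma_k\le2$. Hence $\|(I-H_1)\overline YP\|\le8\nu$. On $\mathcal E$ we have $J^\top PJ\succeq\frac r{2n}I$, and $\overline Y=\overline YP\cdot PJ(J^\top PJ)^{-1}J^\top$. It follows that
\[
 \|(I-H_1)\overline Y\|\le8\nu\sqrt{2n/r}\le0.4/\eps.
\]
Dividing by $\sigma_q(\overline Y)$ gives $(I-H_1)J=O(\eps^3)$, so $\|(I-H_1)[a_0\cdots a_d]\|\le2\eps$. Consequently
\[
 \|(I-H_1)Z^1\|\le0.4/\eps+\xi+0.5/\eps\le1/\eps.
\]
Also $\tr H_1\le q+2r/\nu$ and $r\le\nu^{5/2}$. Lemmas \ref{entry} and \ref{level} now give
\[
 \Psi(X^3)-\Psi^*\le F^2+4r/\nu\le\nu^2/2.
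\]
Thus $\|G^k\|\le1+\nu$ and $\|X^{k+1}-X^k\|_F\le\nu$ for all $k\ge3$. For odd $k\in[3,d]$ we obtain
\[
 \|(I-H_k)Z^k\|\le3+\nu\le1/\eps,\qquad\|z^k\|_\infty\le\tfrac14+7\eps+d\eps^2\nu\le\tfrac12,
\]
so Lemma \ref{entry} applies at every such $k$.

It remains to reduce the trace. Proposition \ref{basic}(i) and \eqref{lowrank} give
\[
 \sigma_{i+4d}(X^{k+1})\le\frac{\xi+\gamma_k}{1+\gamma_k}\,\sigma_i(X^k)\le0.6\,\sigma_i(X^k)\qquad(k\ge1).
\]
As $\sigma_{4d+1}(X^1)\le1$, induction yields $\sigma_{4dk+1}(X^k)\le0.6^{k-1}$. For the odd $k\in\{d-1,d\}$ we therefore have $\tr H_k\le4d^2+r\,0.6^{d-2}\le5d^2$. Lemma \ref{entry} proves the claim with $k_0=k+2$.
\end{proof}

\subsection{Structure of nearly stationary points}

In this subsection $X\in\mathcal L$ is $\rho$-stationary. We write $G=G(X)$, $Z=Z(X)$, $z=z(X)$, and
\[
 y=\kappa z_0,\qquad v=Q_1(\bar z-y\phi),\qquad x_l=w_l^\top Xw_l,\qquad g_l=w_l^\top Gw_l\quad(l\in[d]).
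\]
Note that $Q_0(z-z^\circ)=\big(\kappa(y-F-\phi^\top v),\,v\big)$.

\begin{lemma}\label{balance}
With $\eta=4\rho\eps^{-2}+\kappa$, we have
\begin{equation}\label{bal}
 \|v+g\|_\infty\le\eta\quad\text{and}\quad\kappa\,|y-F-\phi^\top v|\le\eta.
\end{equation}
If moreover $\rho\le\kappa\eps^2$ and $\|G\|\le2$, then $z_l\ge d^2/2$ for all $l\in[d]$.
\end{lemma}
\begin{proof}
By Lemma \ref{level}, Lemma \ref{expand} applies to $X$. Use Lemma \ref{stat}(ii) for the head of $X$, with $t=2$, and multiply by $a_l^\top$ and $b_l$. We have $a_l^\top Gb_l=0$. With $w_0=0$ and $g_0=0$, both $(I-\wh U\wh U^\top)a_l$ and $(I-\wh V\wh V^\top)b_l$ equal $\eps w_l+O(\eps^3)$. Hence
\[
 \big|[Q(z-z^\circ)]_l+g_l\big|\le4\rho\eps^{-2}+O(\eps)\qquad(0\le l\le d).
\]
Replacing $Q$ by $Q_0$ costs at most $\|z-z^\circ\|/R\le4F\kappa^3$. This proves \eqref{bal}.

Under the additional assumptions, $\eta\le5\kappa$. Then $\|v\|_\infty\le3$ and $y\ge F-3d-5$. We have $\bar z=y\phi+8T^{-1}v-v$, and $T^{-1}$ is entrywise nonnegative with row sums $l(p-l)/2\le p^2\phi_l/2$. As $\phi_l\ge1/p$,
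\[
 z_l\ge\phi_l\,(F-3d-5-12p^2)-3\ge d^2/2.\qedhere
\]
\end{proof}

Let $\rk(X)$ be the number of singular values of $X$ that are at least $\eps$. The next proposition is the key property of the construction: apart from the directions that $X$ already uses, $Z$ has at most one large singular value.

\begin{proposition}\label{front}
Suppose $\rho\le\eps^2/d^2$. Then the following assertions hold.
\begin{description}
\item[(i)] There is a matrix $\widetilde Z$ with $\|Z-\widetilde Z\|\le\eps$ whose singular values are the numbers $\sigma_i(X)+1$, $i\le\rk(X)$, together with numbers $t_1\ge t_2\ge\cdots$ such that $t_1\le4F$ and $t_2\le3\delta$.
\item[(ii)] $|z_l|\le2\delta$ whenever $\rk(X)-q+2\le l\le d$.
\item[(iii)] If $|y|<7$, then $\rk(X)\le q+1$.
\end{description}
\end{proposition}
\begin{proof}
Let $U_1\Lambda_1V_1^\top$ consist of the $\rk(X)$ leading terms of the SVD of $X$, and put
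\[
 \widetilde Z=U_1(\Lambda_1+I)V_1^\top+(I-U_1U_1^\top)Z(I-V_1V_1^\top).
\]
Lemma \ref{stat}(ii) with $t=\eps$ gives $\|Z-\widetilde Z\|\le\eps$. Call the singular triples from the first summand active, and let $t_1,t_2,\dots$ be the remaining singular values. Then $t_1\le\|G\|+\eps\le4F$. In particular, the heads of $X$ and $\widetilde Z$ have the same singular vectors.

Write $\widetilde Z^{\rm t}=\sum_{i=1}^ns_i\tilde u_i\tilde v_i^\top$, with orthonormal bases and $s_1\ge\dots\ge s_n\ge0$. Let $\mathcal A$ index the active triples that remain in this tail, so that $|\mathcal A|=\rk(X)-q$. By Lemma \ref{expand}(iv) and \eqref{lowrank},
\begin{equation}\label{tail}
 \Big\|\widetilde Z^{\rm t}-\sum_{l=1}^dz_lw_lw_l^\top\Big\|\le\tfrac34\delta,\qquad
 \Pi X\Pi=\sum_{i\in\mathcal A}(s_i-1)\tilde u_i\tilde v_i^\top+O(\eps).
\end{equation}

\emph{Step 1: two relations between $x$ and $z$.} We have $g=\bar z-x+\bar\xi$, where $\bar\xi_l=w_l^\top\Xi w_l$. From $(8I-T)v=T(\bar z-y\phi)$ we obtain
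\[
 \bar z=(I-T/8)(x-\bar\xi+v+g)+\tfrac y8\,T\phi.
\]
The matrix $I-T/8$ is entrywise nonnegative, with row sums at most one, and $\eta\le\xi$. Setting $x_0=y$ and $x_{d+1}=0$, we deduce from \eqref{bal} that
\begin{equation}\label{rel1}
 |z_l|\le\tfrac34|x_l|+\tfrac18\big(|x_{l-1}|+|x_{l+1}|\big)+\delta\qquad(l\in[d]).
\end{equation}

Next fix $l\in[d]$, and let $\beta_i=\frac12[(\tilde u_i^\top w_l)^2+(\tilde v_i^\top w_l)^2]$, so that $\sum_i\beta_i=1$. Expand $\widetilde Z^{\rm t}w_l-z_lw_l$ in the basis $(\tilde u_i)$ and $(\widetilde Z^{\rm t})^\top w_l-z_lw_l$ in the basis $(\tilde v_i)$, and add the squared norms. By \eqref{tail} and $|\tilde u_i^\top w_l|\,|\tilde v_i^\top w_l|\le\beta_i$,
\begin{equation}\label{mass}
 \sum_i\beta_i(s_i-|z_l|)^2\le(\tfrac34\delta)^2,\qquad|x_l|\le\sum_{i\in\mathcal A}\beta_i(s_i-1)+O(\eps).
\end{equation}
The Cauchy--Schwarz inequality gives $|x_l|\le\max\{|z_l|-1,0\}+\delta$. In other words,
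\begin{equation}\label{rel2}
 |x_l|>\delta\quad\Longrightarrow\quad|z_l|\ge|x_l|+1-\delta.
\end{equation}

\emph{Step 2: the large coordinates form an initial segment.} Let $j$ be the largest index in $[d]$ with $|x_j|>\delta$, or $j=0$ if there is none. Whenever $l\in[d]$ and $|x_l|>\delta$, relations \eqref{rel1} and \eqref{rel2} give $|x_{l-1}|-|x_l|\ge|x_l|-|x_{l+1}|+7$. By backward induction from $l=j$,
\begin{equation}\label{mono}
 |x_{l-1}|\ge|x_l|+7\qquad(1\le l\le j).
\end{equation}
Now \eqref{rel1} gives $|z_i|\le2\delta$ for $i\ge j+2$. It also gives $|z_i|\le|x_l|+\delta$ whenever $1\le l\le j$ and $i>l$. Together with \eqref{rel2}, this shows that $|z_1|>\dots>|z_j|$ are the $j$ largest of $|z_1|,\dots,|z_d|$. By \eqref{tail} and Weyl's inequality,
\begin{equation}\label{interlace}
 s_{l+1}\le|x_l|+2\delta\ \ \text{and}\ \ s_l\ge|x_l|+1-2\delta\quad(1\le l\le j),\qquad s_{j+2}\le3\delta.
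\end{equation}

\emph{Step 3: every $l\in[j]$ belongs to $\mathcal A$.} Fix $l\in[j]$, and recall that $\delta\le1/50$. For $i>l$, \eqref{rel2} and \eqref{interlace} give $s_i-1\le|x_l|$ and $|z_l|-s_i\ge\frac12$. For $i<l$ we have $s_i\ge|x_{l-1}|+1-2\delta$, so \eqref{rel1} gives $|z_l|\le\frac78|x_l|+\frac18s_i$. Using \eqref{mono}, we get
\[
 s_i-|z_l|\ge\tfrac78(s_i-|x_l|)\ge6,\qquad\text{hence}\qquad s_i\le|x_l|+(s_i-|z_l|)^2.
\]
In both cases,
\[
 s_i-1\le(4|x_l|+1)(s_i-|z_l|)^2\qquad(i\ne l).
\]
If $l\notin\mathcal A$, then \eqref{mass} yields $|x_l|\le(4|x_l|+1)\delta^2+O(\eps)$. This contradicts $|x_l|>\delta$.

Active singular values exceed one, while $s_{j+2}\le3\delta$. Thus $[j]\subset\mathcal A\subset[j+1]$, which gives $t_2\le3\delta$ and $q+j\le\rk(X)\le q+j+1$. Parts (i) and (ii) follow. If $|y|=|x_0|<7$, then \eqref{mono} forces $j=0$, and (iii) follows.
\end{proof}

\subsection{The exponential lower bound}

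Assume that $\mathcal E$ occurs and that $\gamma_k\le\bar\gamma\le1$ for all $k$. By Propositions \ref{start} and \ref{basic}(ii), $X^k\in\mathcal L$ for all $k\ge k_0$. Lemma \ref{level} and Proposition \ref{basic} then give
\begin{equation}\label{budget}
 \sum_{k\ge k_0}\|X^{k+1}-X^k\|_F^2\le4F^2,\qquad\sum_{k\ge k_0}\rho_k^2\le392F^4.
\end{equation}
Call an index $k\ge k_0$ regular if $\rho_k\le\eps^2/d^2$. By \eqref{budget}, at most $N_1:=d^{17}\eps^{-4}$ indices $k\ge k_0$ are irregular. Let $K_m$ be the least $t\ge0$ such that $k_0+t$ is regular and $\rk(X^{k_0+t})\ge m$, with $K_m=\infty$ if there is none. Finally, put
\[
 N_0=d^{19}\eps^{-4},\qquad\zeta=\frac{4\delta+\bar\gamma}{1+\bar\gamma}<1,\qquad\ell=\Big\lceil\frac{16\log d}{\log(1/\zeta)}\Big\rceil.
\]

\begin{proposition}\label{triple}
For every integer $i\ge0$ with $q+2+i\ell\le3d$, we have $K_{q+2+i\ell}\ge3^iN_0$.
\end{proposition}
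\begin{proof}
For $t\le N_0$, \eqref{budget} gives $\|X^{k_0+t}-X^{k_0}\|_F\le2F\sqrt{N_0}$. Hence $\kappa|z_0^{k_0+t}|\le\kappa(1+2d^{12.5})<7$, and Proposition \ref{front}(iii) proves the case $i=0$.

We next bound the factors $\Gamma_{m,k}$ of Proposition \ref{basic}(iv), for $m\le3d$ and $k\ge k_0$. Since $\sigma_i(Z^k)\le\sigma_i(X^k)+3F$, we always have $\Gamma_{m,k}\le(3F)^{m}\le d^{12d}$.

For regular $k$ we use Proposition \ref{front}(i). If $m>\rk(X^k)$, the $m$ largest singular values of $\widetilde Z$ are all the active ones and $t_1,\dots,t_{m-\rk(X^k)}$. Otherwise they are either the $m$ largest active ones, or the $m-1$ largest active ones and $t_1$. Match each active value with the corresponding denominator of $\Gamma_{m,k}$, and bound the other denominators below by $1+\gamma_k$. Each active value then contributes at most $1+\eps$, the value $t_1$ at most $5F$, and each later $t_i$ at most $\zeta$. Therefore
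\begin{equation}\label{Gam}
 \Gamma_{m,k}\le d^4\,\zeta^{\max\{m-\rk(X^k)-1,\,0\}}\qquad\text{for regular }k.
\end{equation}

Now suppose $K_m\ge N_0$, and let $m'=m+\ell\le3d$. We claim that $K_{m'}\ge3K_m$. We may assume $K_{m'}<\infty$, and we have $K_m\le K_{m'}$. At regular indices $k<k_0+K_m$ the numerical rank is at most $m-1$, so \eqref{Gam} gives $\Gamma_{m',k}\le d^4\zeta^\ell\le d^{-12}$. At later regular indices, $\Gamma_{m',k}\le d^4$. An irregular index exceeds these bounds by a factor of at most $d^{13d}$. Since $\|X^{k_0}\|\le\eps^{-5}$ by Lemma \ref{expand}(i),
\[
 \eps^{m'}\le\pi_{m'}(X^{k_0+K_{m'}})\le\eps^{-5m'}\,d^{-12K_m}\,d^{4(K_{m'}-K_m)}\,d^{13dN_1}.
\]
As $\eps^{-6m'}\le d^{dN_1}$, we obtain $4K_{m'}\ge16K_m-14dN_1\ge12K_m$. The result follows by induction.
\end{proof}

We can now state the main result, in the original units and coordinates.

\begin{theorem}\label{main}
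There are absolute constants $c,C,r_0>0$ with the following property. For all $n\ge r\ge r_0$ there exist
\begin{itemize}
\item an integer $d\ge r^c$, equal to $\lfloor n/3\rfloor-1$ if $r=n$,
\item a parameter $\nu\in[d^2,n^C]$ and a matrix $Y^\circ$ with $\|Y^\circ\|_F\le n^C$,
\item an event $\mathcal E$, determined by $V^0$, which has probability at least $1-1/d$ and always occurs if $r=n$,
\end{itemize}
such that the following holds when $\Omega$ omits only the first $d+1$ diagonal entries. On $\mathcal E$, for every $Y$ with $\|\PO(Y-Y^\circ)\|\le\nu/100$, every $U^0$ with $\|U^0\|\le1$ and all $\gamma_k\in[0,\nu]$, there is an integer $K\ge2^{cd/\log d}$ for which the iterates of Algorithm \ref{alg} satisfy:
\begin{description}
\item[(i)] $\Psi(X^k)-\Psi^*\ge\nu^2/2$ for all $k\in[K]$;
\item[(ii)] for all but a fraction $1/d$ of the indices $k\in[K]$, at least $d/2$ missing entries $(i,i)$ satisfy $X^*_{ii}\ge\nu$ and $|X^k_{ii}|\le X^*_{ii}/d^2$ for every minimizer $X^*$ of \eqref{prob}.
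\end{description}
If $\|\PO(Y-Y^\circ)\|\le\nu/d$ and all $\gamma_k\le\nu/d$, then one can take $K\ge2^{cd}$. In all cases, every second-order stationary point of \eqref{fprob} yields a minimizer of \eqref{prob}.
\end{theorem}
\begin{proof}
Take $Y^\circ=\nu O_1^\top\overline YO_2$. The size bounds hold because $d$, $\nu$ and $1/\eps$ are polynomially bounded in $n$. The last assertion is Proposition \ref{benign}. For the rest we return to normalized units.

Let $i_*=\lfloor(d/2-3)/\ell\rfloor$ and $K=\lfloor3^{i_*}N_0/2\rfloor$. For $\xi=1/100$ and $\bar\gamma=1$ we have $\zeta=0.54$, so $\ell$ is at most a constant times $\log d$. For $\xi=\bar\gamma=1/d$ we have $\zeta\le9/d$, so $\ell\le17$. This gives the two lower bounds on $K$.

By Proposition \ref{triple}, every regular index $k<2K$ has $\rk(X^k)\le q+1+i_*\ell\le q+d/2-2$. Proposition \ref{front}(ii) then gives
\begin{equation}\label{small}
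 |z_l^k|\le2\delta\le\tfrac1{25}\qquad(d/2\le l\le d).
\end{equation}
On the other hand, a minimizer $X^*$ lies in $\mathcal L$, is $0$-stationary and has $\|G(X^*)\|\le1$. So $z_l(X^*)\ge d^2/2$ for all $l\in[d]$, by Lemma \ref{balance}. At most $k_0+N_1\le K/d$ indices fail to be regular, which proves (ii).

By \eqref{budget}, at most $392F^4\kappa^{-2}\eps^{-4}\le d^{20}N_0<K$ indices $k\ge k_0$ have $\rho_k>\kappa\eps^2$. Hence some $k\in[K,2K)$ has $\rho_k\le\kappa\eps^2$. This index is regular, so \eqref{small} holds, and Lemma \ref{balance} forces $\|G^k\|>2$. Lemma \ref{stat}(i) gives $\Psi(X^k)-\Psi^*\ge\frac12$. Since the objective values are nonincreasing from the first step on, (i) follows.
\end{proof}

\begin{remark}\label{rem-main}
\textbf{(a)} Add independent $N(0,\sigma^2)$ noise to the observed entries of $Y^\circ$, with $\sigma=\nu/(600\sqrt n)$. A full Gaussian matrix has norm at most $3\sigma\sqrt n$ with probability at least $1-e^{-n/2}$, and deleting diagonal entries at most doubles the norm. With this probability the perturbation is covered by Theorem \ref{main}. Since $\sigma/\|Y^\circ\|_F$ is inverse polynomial in $n$, the smoothed complexity is exponential for $r=n$. It is superpolynomial in $n$ as soon as $r$ exceeds a sufficiently large power of $\log n$. On the same data, softImpute reaches any inverse polynomial accuracy in polynomially many iterations.

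\textbf{(b)} On termination, softImpute-ALS soft-thresholds the singular values of $Z^k$ restricted to the current subspace \cite[Algorithm 3.1, step 5]{HMLZ}. For $k\ge k_0$, this changes $X^k$ by at most $\|G^k\|+1\le4F$ in norm, and hence changes $z^k$ by $O(\eps^2)$. Conclusion (ii) therefore also holds for the post-processed output.
\end{remark}

\section{Conclusion}

The majorized PAM method with subspace correction can need exponentially many iterations on convex matrix completion. Overparameterization, the standard random start, noise of the order of $\nu$ and proximal parameters up to $\nu$ do not prevent this. In particular, softImpute-ALS does not share the global complexity guarantee of softImpute. The cause is the multiplicative update: unused singular values keep shrinking while the method waits, and regrowing them lengthens the next wait.

The result is asymptotic, with exponents that we have not optimized, and it assumes exact arithmetic. The instances have a chosen observation pattern and are polynomially ill-conditioned, so they do not rule out fast convergence under random sampling and incoherence. The proof also does not cover variants that keep the singular values in the metric away from zero or insert new directions. We do not know a matching upper bound, nor the smoothed complexity when the proximal parameters are as large as the residual $\|G^k\|$.

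\end{document}
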